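# DISTINGUISHING PRIMAL FROM DUAL INFEASIBILITY IN THE HOMOGENEOUS MODEL FOR CLOSED CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andersen [*SIAM J. Optim.*, 11 (2000), pp. 380–388] gave two tests that attribute an infeasibility certificate of the Andersen–Ye homogeneous model to the primal or the dual of a differentiable convex program. His result requires a positive limit of the variable $\kappa$ and a limit condition on the gradient of the objective. We prove that the gradient condition always holds in his setting, and we find its sharp rate. For every closed convex program in finite dimension, possibly nonsmooth and with a conic constraint, we show that a limit point with $\kappa>0$ itself contains a primal or a dual certificate, and we determine exactly which certificates occur. We then replace the condition on $\kappa$ by the weaker requirement that the residuals be $o(\tau+\kappa)$. This gives asymptotic tests that remain valid when $\tau$ and $\kappa$ both vanish. Finally, an adaptive rule based on exact solutions of strongly convex subproblems produces one sequence on which these tests decide the feasibility of both the primal and the Lagrange dual. This covers weak infeasibility and the case in which both problems are infeasible.

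**Key words.** convex programming, homogeneous model, infeasibility certificate, weak infeasibility

**AMS subject classifications.** 90C25, 90C46

## 1. Introduction.

A method for convex optimization cannot assume that its input has a solution. When there is none, the method should report whether the primal or the dual problem is at fault. Andersen and Ye [2] extended the homogeneous model of Goldman and Tucker [6] to monotone complementarity problems, and thereby to the optimality conditions of convex programs. Their model has two extra variables, $\tau$ and $\kappa$. A positive limit of $\tau$ yields an optimal solution, and a positive limit of $\kappa$ shows that the optimality conditions are infeasible.

Andersen [1, Lemma 2.3] split $\kappa$ into a primal and a dual term, for differentiable functions on $R^n$. He showed that a positive upper limit of either term proves infeasibility of the corresponding problem. The lemma concerns sequences converging to a maximally complementary solution, and it assumes

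$$\kappa^k\to\kappa^*>0\qquad\text{and}\qquad \tau^k\nabla c(x^k/\tau^k)\to0, \tag{1.1}$$

where $c$ is the objective. His proof uses the second assumption for the primal conclusion, and he dispenses with it for quadratic data.

The purpose of this paper is to remove the second assumption, to relax the first, and to prove converses. We work with closed convex programs in finite dimension and use no constraint qualification.

- The limit point alone carries the certificate. Theorem 2.3 shows that $\kappa^*$ is at most the sum of a primal margin of $y^*$ and a dual margin of $x^*$. Conversely, every pair with a nonnegative sum occurs as a limit, with $\kappa^*$ equal to that sum.
- The second assumption in (1.1) is automatic in the setting of [1]. Andersen's tests are valid without it whenever the domain is a cone and the functions are differentiable at the iterates (Theorem 2.4). On other domains each test can give a wrong answer.
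- The first assumption can be relaxed to residuals of size $o(\tau+\kappa)$, which holds near a central path whatever the status of the problem (Theorem 3.1). On one adaptively chosen sequence, the resulting tests succeed if and only if the respective problem is infeasible (Theorem 3.3). That sequence is not an interior-point path, and the tests concern limits rather than finite termination.

For quadratic cone programs, O'Donoghue [10] described the model at $\tau=0$, and Theorem 2.3 is a nonlinear counterpart of his description. Banjac [3] recently obtained certificates in terms of recession functions for general convex problems. He uses a different embedding, built from perspectives of the functions and their conjugates, and leaves the degenerate case inconclusive. Our certificates have the same classical form. What is new is that the model of [2], which involves neither conjugates nor recession functions, produces exactly these certificates.

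The idea of reading the status from objective values and from $\kappa/\tau$ when both variables vanish comes from Luo, Sturm, and Zhang [9]. They treat weakly centered sequences for conic linear programs, and Theorem 3.1 extends their bounds on objective values to the nonlinear model without centering. Two-parameter regularization of ill-posed semidefinite programs is studied by Tsuchiya et al. [14]. Other approaches to status determination use facial reduction [11], several runs of a splitting method [8], or self-concordant barriers [7].

Section 2 introduces the model and treats its limit points. Section 3 treats sequences along which $\kappa$ may vanish. Section 4 specializes the results to polynomial, quadratically constrained, and entropy problems.

## 2. Certificates in the homogeneous model.

We consider the problem

$$\begin{array}{ll}\text{minimize}&c(u)\\ \text{subject to}&a(u)\in K,\quad u\in X.\end{array}\tag{2.1}$$

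Here $X\subseteq R^n$ is nonempty and convex, and $K\subseteq R^m$ is a closed convex cone with dual cone $K^*$. The function $c:X\to R$ is convex. The map $a:X\to R^m$ is $K$-concave, that is, $v^Ta$ is concave for every $v\in K^*$. Hence the perturbation function

$$F(u,\zeta):=\begin{cases}c(u)&\text{if }u\in X\text{ and }a(u)+\zeta\in K,\\+\infty&\text{otherwise}\end{cases}$$

is proper and convex. *We assume throughout that (2.1) is closed, meaning that $F$ is lower semicontinuous.* This is true in the setting of [1], where $X=R^n$, $K=R^m_+$, and $c$ and $a$ are differentiable. We call that setting the *smooth case*.

With $L(u,v):=c(u)-v^Ta(u)$, the Lagrange dual is

$$\begin{array}{ll}\text{maximize}&q(v):=\inf_{u\in X}L(u,v)\\ \text{subject to}&v\in K^*.\end{array}\tag{2.2}$$

It is called feasible if $q(v)>-\infty$ for some $v\in K^*$. A feasible point of the Wolfe dual used in [1] provides such a $v$, so infeasibility of (2.2) implies infeasibility of the Wolfe dual. The optimal values of (2.1) and (2.2) are denoted by $p^*$ and $d^*$. Thus $p^*=+\infty$ means primal infeasibility, and $d^*=-\infty$ means dual infeasibility.

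A *trial point* is a tuple $(x,z,\tau,y,\kappa)$ with

$$\tau>0,\qquad\kappa\ge0,\qquad z\in K,\qquad y\in K^*,\qquad u:=x/\tau\in X,$$

together with a subgradient $s$ at $u$ of the function $L(\cdot,y/\tau)$ on $X$. Its residual $r=(r_d,r_p,r_g)$ is

$$r_d:=\tau s,\qquad r_p:=\tau a(u)-z,\qquad r_g:=-x^Ts-y^Ta(u)-\kappa. \tag{2.3}$$

The homogeneous model asks for trial points with $r\to0$. In the smooth case this is [1, (2.5)].

We call $(x^*,y^*,\kappa^*)$ a *limit triple* if there are trial points with

$$\tau^k\to0,\qquad r^k\to0,\qquad(x^k,y^k,\kappa^k)\to(x^*,y^*,\kappa^*). \tag{2.4}$$

From (2.3) we get $x^Tr_d+y^Tr_p+\tau r_g=-y^Tz-\tau\kappa$. Hence every convergent sequence of trial points with $r^k\to0$ and $\kappa^*>0$ satisfies (2.4).

Next, define the *margins*

$$\pi_P(y):=\inf_{w\in X}\{-y^Ta(w)\}\quad(y\in K^*),\qquad \pi_D(x):=\inf_{(w,\zeta)\in\operatorname{dom}F}\{F(w,\zeta)-F(w+x,\zeta)\}.$$

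Both are less than $+\infty$, and both vanish at the origin. In the smooth case, $-\pi_D(x)$ is the recession function of $c$ at $x$ if every $a_i$ is nondecreasing in the direction $x$, and it is $+\infty$ otherwise.

A positive margin is a certificate. If $\pi_P(y)>0$, then $y^Ta(w)<0$ on $X$, so (2.1) is infeasible. If $\pi_D(x)>0$, then for $w\in X$ and $t=1,2,\ldots$ we have

$$F(w+tx,-a(w))\le c(w)-t\pi_D(x).$$

It follows that $L(w+tx,v)\le L(w,v)-t\pi_D(x)$ for all $v\in K^*$, so (2.2) is infeasible.

These certificates correspond to strong infeasibility. Consider the convex sets

$$Z:=K-a(X),\qquad S:=\{s:\ \inf_{u\in X}(L(u,v)-s^Tu)>-\infty\text{ for some }v\in K^*\}.$$

Problem (2.1) is *strongly infeasible* if $0\notin\operatorname{cl}Z$, and (2.2) is *strongly infeasible* if $0\notin\operatorname{cl}S$. The infimum of $y^T\zeta$ over $Z$ is $\pi_P(y)$ for $y\in K^*$ and $-\infty$ otherwise. The set $S$ is the projection of $\operatorname{dom}F^*$ onto its first factor. The support function of $\operatorname{dom}F^*$ is the recession function of $F$ [12, Theorems 8.5 and 13.3], so the support function of $S$ is $-\pi_D$. By separation, each problem is strongly infeasible if and only if its margin is positive somewhere.

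Our estimates are expressed through the scalar $\gamma:=\tau c(x/\tau)$.

**LEMMA 2.1.** *Every trial point satisfies $\gamma=\tau F(u,-r_p/\tau)$ and*

$$\gamma+\kappa+r_g+r_d^Tw\le\tau c(w)-y^Ta(w)\qquad\forall w\in X, \tag{2.5}$$

$$\gamma\ge\tau q(v)+v^Tr_p\qquad\forall v\in K^*. \tag{2.6}$$

*Proof.* The identity holds because $a(u)-r_p/\tau=z/\tau\in K$. The subgradient inequality gives

$$\tau L(w,y/\tau)\ge\tau L(u,y/\tau)+\tau s^T(w-u)=\gamma-y^Ta(u)-x^Ts+r_d^Tw,$$

which is (2.5). Finally, $\tau q(v)\le\gamma-v^T(z+r_p)\le\gamma-v^Tr_p$. □

For the converse statements we construct trial points from the subproblem of the proximal method of multipliers [13].

**LEMMA 2.2.** *Let $\hat u\in R^n$, $\hat v\in R^m$, and $\alpha,\beta>0$. Let $(u,\zeta)$ be the unique minimizer of*

$$F(u,\zeta)+\hat v^T\zeta+\frac1{2\alpha}\|u-\hat u\|^2+\frac\beta2\|\zeta\|^2,$$

*and put $s:=(\hat u-u)/\alpha$, $v:=\hat v+\beta\zeta$, and $\sigma:=a(u)+\zeta$. Then $(s,-v)\in\partial F(u,\zeta)$. If $\tau>0$ and $\kappa:=\tau(v^T\zeta-u^Ts)\ge0$, then $(\tau u,\tau\sigma,\tau,\tau v,\kappa)$, with the subgradient $s$, is a trial point with residual $r=\tau(s,-\zeta,0)$.*

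*Proof.* The objective is proper, closed, and strongly convex, so it has a unique minimizer, and $\sigma\in K$. The optimality condition is $(s,-v)\in\partial F(u,\zeta)$. Evaluating this subgradient inequality at $(w,\sigma'-a(w))$ gives

$$L(w,v)+v^T\sigma'\ge L(u,v)+v^T\sigma+s^T(w-u)\qquad\forall w\in X,\ \sigma'\in K.$$

The choice $w=u$ shows that $v\in K^*$ and $v^T\sigma=0$. The choice $\sigma'=0$ then shows that $s$ is a subgradient of $L(\cdot,v)$ at $u$. The formula for $r$ follows from $v^Ta(u)=-v^T\zeta$. □

We can now describe the limit triples.

**THEOREM 2.3.**

(i) *Every sequence satisfying (2.4) obeys*

$$-\pi_D(x^*)\le\liminf_{k\to\infty}\gamma^k\le\limsup_{k\to\infty}\gamma^k\le\pi_P(y^*)-\kappa^*. \tag{2.7}$$

*In particular, $\pi_P(y^*)+\pi_D(x^*)\ge\kappa^*$. If $\kappa^*>0$, then $y^*$ certifies strong primal infeasibility or $x^*$ certifies strong dual infeasibility, with margin at least $\kappa^*/2$.*

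(ii) *Conversely, if $\hat x\in R^n$, $\hat y\in K^*$, and $\hat\kappa:=\pi_P(\hat y)+\pi_D(\hat x)\ge0$, then $(\hat x,\hat y,\hat\kappa)$ is a limit triple.*

(iii) *A limit triple with $\kappa^*>0$ exists if and only if (2.1) or (2.2) is strongly infeasible.*

*Proof.* (i) Letting $k\to\infty$ in (2.5) gives $\limsup\gamma^k+\kappa^*\le-y^{*T}a(w)$ for every $w\in X$. This is the last inequality in (2.7).

For the first inequality, fix $(w,\zeta)\in\operatorname{dom}F$. When $\tau^k<1$, convexity and Lemma 2.1 give

$$F\big((1-\tau^k)w+x^k,\ (1-\tau^k)\zeta-r_p^k\big)\le(1-\tau^k)F(w,\zeta)+\gamma^k.$$

By lower semicontinuity, $F(w+x^*,\zeta)\le F(w,\zeta)+\liminf\gamma^k$. Taking the supremum of $F(w+x^*,\zeta)-F(w,\zeta)$ proves the claim.

(ii) For $0<\tau\le1$, apply Lemma 2.2 with $\alpha=\beta=1$, $\hat u=\hat x/\tau$, and $\hat v=\hat y/\tau$. Put $N:=\|(s,\zeta)\|$. Then

$$x=\hat x-\tau s,\qquad y=\hat y+\tau\zeta,\qquad\kappa=\hat y^T\zeta-\hat x^Ts+\tau N^2.$$

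Since $\zeta\in Z$, we have $\hat y^T\zeta\ge\pi_P(\hat y)$. Since $(s,-v)\in\partial F(u,\zeta)$, we have

$$\hat x^Ts\le F(u+\hat x,\zeta)-F(u,\zeta)\le-\pi_D(\hat x).$$

Therefore

$$\kappa\ge\hat\kappa+\tau N^2\ge0, \tag{2.8}$$

and we have a trial point with $\|r\|=\tau N$.

The norms of $x$, $y$, and $r$ are at most a constant times $1+\tau N$. Since $F$ has an affine minorant, the same kind of bound holds from above for $-\gamma=-\tau F(x/\tau,-r_p/\tau)$. Using (2.5) with one fixed $w$, we obtain $\kappa\le C(1+\tau N)$, where $C$ does not depend on $\tau$. Together with (2.8) this gives

$$(\tau N)^2\le C\tau(1+\tau N).$$

Hence $\tau N\to0$ as $\tau\to0$. Consequently $r\to0$, $(x,y)\to(\hat x,\hat y)$, and $\kappa$ stays bounded. Every cluster point of $\kappa$ is at least $\hat\kappa$ by (2.8) and at most $\hat\kappa$ by (i).

(iii) Necessity follows from (i). For sufficiency, apply (ii) to a pair $(0,\hat y)$ or $(\hat x,0)$ with positive margin. □

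If exactly one of the two problems is strongly infeasible, then every limit triple with $\kappa^*>0$ identifies it, with margin at least $\kappa^*$. If both are, part (ii) shows that a limit triple may reveal only one of them. We return to this case in section 3.

The definition in [1] also asks that $\kappa^k>0$ and that $z^k$ converge. In the smooth case this changes nothing. We may add $\tau^k$ to $\kappa^k$, and we may pass to a subsequence because $0\le z^k\le\tau^ka(0)+\nabla a(0)x^k-r_p^k$.

We turn to the tests of [1]. With $\nabla c$ a column vector and $\nabla a$ the Jacobian, their two terms are

$$P^k:=(y^k)^T\big(\nabla a(u^k)u^k-a(u^k)\big),\qquad D^k:=-\nabla c(u^k)^Tx^k.$$

When $X=R^n$, we measure the growth of $c$ by

$$\rho(t):=\sup\{\varrho\ge0:\ c(w)\le t\text{ whenever }\|w\|\le\varrho\},\qquad t\ge c(0).$$

Since $c$ is bounded on bounded sets, $\rho(t)\to\infty$ as $t\to\infty$. We use the convention $1/\infty=0$.

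**THEOREM 2.4.** *Suppose that $tX\subseteq X$ for all $t>0$. Consider a sequence satisfying (2.4) such that each $u^k$ is an interior point of $X$ at which $c$ and $a$ are differentiable. Then $P^k+D^k\to\kappa^*$ and*

$$\limsup_{k\to\infty}P^k\le\pi_P(y^*),\qquad\limsup_{k\to\infty}D^k\le\pi_D(x^*). \tag{2.9}$$

*Hence (2.1) is strongly infeasible if $\limsup P^k>0$, and (2.2) is strongly infeasible if $\limsup D^k>0$. If $X=R^n$, then there is a constant $C$ such that, for all large $k$,*

$$\tau^k\|\nabla c(u^k)\|\le\frac{C}{\rho(1/\tau^k)}\to0. \tag{2.10}$$

*Proof.* Put $g^k:=\nabla a(u^k)^Ty^k$. Then (2.3) gives

$$r_d^k=\tau^k\nabla c(u^k)-g^k,\qquad P^k+D^k=\kappa^k+r_g^k\to\kappa^*.$$

For every $w\in X$, concavity of $(y^k)^Ta$ and convexity of $c$ give

$$(y^k)^Ta(w)+P^k\le(g^k)^Tw, \tag{2.11}$$

$$\gamma^k+D^k+\tau^k\nabla c(u^k)^Tw\le\tau^kc(w). \tag{2.12}$$

Fix $w\in X$ and $t>0$. Apply (2.12) at $tw$ and add $t$ times (2.11). This yields

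$$\gamma^k+D^k+t\big(P^k+(y^k)^Ta(w)\big)\le\tau^kc(tw)-t(r_d^k)^Tw,$$

and the right-hand side tends to zero. By (2.7), $\pi_D(x^*)$ is finite and

$$D^k+t\big(P^k+y^{*T}a(w)\big)\le\pi_D(x^*)+o(1). \tag{2.13}$$

For $t>1$, substitute $D^k=\kappa^*-P^k+o(1)$ in (2.13) to obtain

$$\limsup P^k\le\frac{\pi_D(x^*)-\kappa^*-t\,y^{*T}a(w)}{t-1}.$$

Letting $t\to\infty$ and taking the infimum over $w$ proves the first inequality in (2.9). For $t<1$, substitute $P^k=\kappa^*-D^k+o(1)$ to obtain

$$\limsup D^k\le\frac{\pi_D(x^*)-t(\kappa^*+y^{*T}a(w))}{1-t}.$$

Letting $t\to0$ proves the second.

Now let $X=R^n$. Since $P^k$ is bounded above, $D^k$ is bounded below. By (2.7), so is $\gamma^k$. Thus (2.12) gives a constant $C_0\ge0$ such that

$$\tau^k\nabla c(u^k)^Tw\le\tau^kc(w)+C_0\qquad\forall w\in R^n,\ \forall k.$$

Maximizing over $\|w\|\le\varrho$, where $0<\varrho<\rho(1/\tau^k)$, gives $\varrho\,\tau^k\|\nabla c(u^k)\|\le1+C_0$. This proves (2.10). □

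Thus [1, Lemma 2.3] holds without the gradient condition and without maximal complementarity. Moreover, whenever one of its tests succeeds, the corresponding margin of the limit point is positive.

The rate (2.10) cannot be improved, even on a central path. Let $c:R\to R$ be convex, even, differentiable, and superlinear, with $c(0)=0$. Take $a(u)=(u,-1)$ and $K=R^2_+$. For $u\to\infty$, put

$$\tau=\frac1{uc'(u)},\qquad x=\tau u,\qquad y=(1/u,\,2),\qquad z=(\tau u,\,\tau/2),\qquad\kappa=1.$$

Then $r_d=0$, $r_g=0$, $r_p=(0,-3\tau/2)$, and $y_1z_1=y_2z_2=\tau\kappa=\tau$. Also $x\to0$, so (2.4) holds. Since $c(u)\le uc'(u)=1/\tau$, we get

$$\tau c'(u)=1/u\ge1/\rho(1/\tau).$$

For $c(u)=\cosh u-1$, this quantity has order $1/\log(1/\tau)$, although the residual has order $\tau$.

The assumption on $X$ in Theorem 2.4 cannot be dropped. In the following two examples, $K=R_+$, $z=0$, $\kappa=1+\tau$, and $r\to0$ as $\tau\to0$.

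- Let $X=(1,\infty)$, $c(u)=-\log(u-1)$, and $a(u)=-u$. Take $u=1+\tau$ and $y=1$. Then $P=0$ and $D\to1$, although the dual is feasible and the primal is not.
- Let $X=\{u\in R^2:u_1<1\}$, $c(u)=-\log(1-u_1)-u_2$, and $a(u)=u_1-1/2$. Take $u=(1-\tau/2,\,2/\tau)$ and $y=2$. Then $P=1$ and $D\to0$, although the primal is feasible and the dual is not.

Theorem 2.3 gives the correct answer in both examples. The pair $(\pi_P(y^*),\pi_D(x^*))$ is $(1,0)$ in the first and $(-1,2)$ in the second.

## 3. Tests that allow $\kappa$ to vanish.

By Theorem 2.3(iii), the condition $\kappa^*>0$ can detect only strong infeasibility. We replace it as follows. A sequence of trial points is called *accurate* if

$$\eta^k:=\frac{\|r^k\|}{\tau^k+\kappa^k}\to0. \tag{3.1}$$

The sequence need not converge or be bounded.

Condition (3.1) holds if $r^k\to0$ and either $\kappa^k$ or $\tau^k$ has a positive limit. Since $\tau+\kappa\ge2\sqrt{\tau\kappa}$, it also holds whenever

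$$\|r^k\|=O(\theta^k),\qquad\tau^k\kappa^k\ge\beta\theta^k,\qquad\theta^k\downarrow0$$

for some $\beta>0$. These are the usual conditions for following a central path. They are satisfied, for instance, by the path of Cummins, Santamaria, and O'Donoghue [5] for quadratic cone programs, even when its limit points have $\tau=\kappa=0$.

For $0<\lambda<1$, define

$$\omega^k(\lambda):=c(x^k/\tau^k)+\lambda\,\kappa^k/\tau^k.$$

We say that the *primal test succeeds* if $\limsup\omega^k(\lambda)=+\infty$ for some $\lambda$. The *dual test succeeds* if $\liminf\omega^k(\lambda)=-\infty$ for some $\lambda$.

**THEOREM 3.1.** *Every accurate sequence satisfies*

$$d^*\le\liminf_{k\to\infty}\omega^k(\lambda)\le\limsup_{k\to\infty}\omega^k(\lambda)\le p^*\qquad\forall\lambda\in(0,1). \tag{3.2}$$

*Hence (2.1) is infeasible if the primal test succeeds, and (2.2) is infeasible if the dual test succeeds. At least one test succeeds if $\kappa^k/\tau^k$ is unbounded.*

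*Proof.* Put $t^k:=\kappa^k/\tau^k$, so that $\|r^k\|/\tau^k=\eta^k(1+t^k)$. If $w$ is feasible for (2.1), then $(y^k)^Ta(w)\ge0$, and (2.5) gives

$$c(u^k)+t^k\le c(w)+\eta^k(1+t^k)(1+\|w\|).$$

For large $k$ we have $\eta^k(1+\|w\|)\le1-\lambda$, and then $\omega^k(\lambda)\le c(w)+\eta^k(1+\|w\|)$. This proves the upper bound.

Similarly, if $v\in K^*$ and $q(v)>-\infty$, then (2.6) gives

$$c(u^k)\ge q(v)-\eta^k(1+t^k)\|v\|.$$

For large $k$ we have $\eta^k\|v\|\le\lambda$, and then $\omega^k(\lambda)\ge q(v)-\eta^k\|v\|$. This proves the lower bound.

The last statement follows from $\omega^k(2/3)-\omega^k(1/3)=t^k/3$. □

The case $\kappa^*>0$ is included, because then $\kappa^k/\tau^k\to\infty$. If $p^*=d^*$, whether finite or infinite, every accurate sequence finds this value. If $p^*>d^*$, the outcome can depend on the sequence. We now construct one sequence that attains both bounds in (3.2).

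For positive integers $i$ and $j$, let

$$\Phi_{ij}:=\min_{u,\zeta}\Big\{F(u,\zeta)+\frac1{2i}\|u\|^2+\frac j2\|\zeta\|^2\Big\}. \tag{3.3}$$

This value is finite, nonincreasing in $i$, and nondecreasing in $j$. Apply Lemma 2.2 with $\hat u=0$, $\hat v=0$, $\alpha=i$, and $\beta=j$. It gives a trial point $T_{ij}$ with

$$\kappa/\tau=\|u\|^2/i+j\|\zeta\|^2,\qquad\|r\|^2/\tau^2=\|u\|^2/i^2+\|\zeta\|^2.$$

We choose $\tau$ so that $\|(x,z,\tau,y,\kappa)\|=1$. Since $\|r\|^2\le\tau\kappa/\min\{i,j\}$, the point $T_{ij}$ satisfies

$$\omega(1/2)=\Phi_{ij},\qquad\eta\le\frac1{2\sqrt{\min\{i,j\}}}. \tag{3.4}$$

The next lemma is a form of classical asymptotic duality; compare [14, Theorem 3].

**LEMMA 3.2.** *For every $i$, $\sup_j\Phi_{ij}\ge p^*$. For every $j$, $\inf_i\Phi_{ij}\le d^*$.*

*Proof.* Fix $i$ and suppose that $\Phi_{ij}\le t<\infty$ for all $j$. Let $(u_j,\zeta_j)$ be the minimizers in (3.3). The objective for $j=1$ is coercive and bounded below. Hence $(u_j,\zeta_j)$ and $(j-1)\|\zeta_j\|^2$ are bounded. A subsequence therefore converges to a point $(\bar u,0)$. Lower semicontinuity gives $F(\bar u,0)\le t$, so $p^*\le t$.

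Next fix $j$ and define the convex function

$$G(\xi):=\inf_{u,\zeta}\Big\{F(u,\zeta)+\frac j2\|\zeta-\xi\|^2\Big\}.$$

It is less than $+\infty$ everywhere, and $G(0)=\inf_i\Phi_{ij}$. If $G(0)=-\infty$, there is nothing to prove. Otherwise $G$ is finite everywhere and has a subgradient $-v$ at $0$. Then

$$F(u,\zeta)\ge G(\zeta)\ge G(0)-v^T\zeta.$$

Taking $\zeta=\sigma-a(u)$ gives $L(u,v)+v^T\sigma\ge G(0)$ for all $u\in X$ and $\sigma\in K$. Hence $v\in K^*$ and $q(v)\ge G(0)$. □

It remains to choose the indices without knowing the status of the problem. We adapt the familiar device for writing an infimum of suprema as an upper limit. Put $B_{ij}:=\arctan\Phi_{ij}$. *Select* the pair $(i,j)$ if one of the following holds:

$$\begin{array}{l}i=j;\\ i<j\ \text{ and }\ \lfloor iB_{ij}\rfloor>\lfloor iB_{i,j-1}\rfloor;\\ i>j\ \text{ and }\ \lfloor jB_{ij}\rfloor<\lfloor jB_{i-1,j}\rfloor.\end{array}\tag{3.5}$$

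List the selected pairs by increasing $\max\{i,j\}$, breaking ties lexicographically. Each entry of the list is determined by finitely many of the strongly convex problems (3.3).

**THEOREM 3.3.** *The points $T_{ij}$ selected by (3.5), in this order, form a bounded accurate sequence with $r^k\to0$ and*

$$\limsup_{k\to\infty}\omega^k(1/2)=p^*,\qquad\liminf_{k\to\infty}\omega^k(1/2)=d^*.$$

*On this sequence the primal test succeeds if and only if (2.1) is infeasible, and the dual test succeeds if and only if (2.2) is infeasible.*

*Proof.* Fix $\ell$. The integer sequences $(\lfloor\ell B_{\ell j}\rfloor)_{j\ge\ell}$ and $(\lfloor\ell B_{i\ell}\rfloor)_{i\ge\ell}$ are monotone and bounded. Hence only finitely many selected pairs have $\min\{i,j\}=\ell$. It follows that $\min\{i,j\}\to\infty$ along the list. By (3.4) the sequence is accurate, and by the normalization $r^k\to0$.

Let $j_\ell\ge\ell$ be the largest index for which $(\ell,j_\ell)$ is selected. Then $\lfloor\ell B_{\ell j}\rfloor$ is constant for $j\ge j_\ell$. With $\arctan(\pm\infty)=\pm\pi/2$, Lemma 3.2 gives

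$$B_{\ell j_\ell}\ge\sup_jB_{\ell j}-1/\ell\ge\arctan p^*-1/\ell.$$

Hence $\limsup\omega^k(1/2)\ge p^*$.

Likewise, let $i_\ell\ge\ell$ be the largest index for which $(i_\ell,\ell)$ is selected. Then

$$B_{i_\ell\ell}\le\inf_iB_{i\ell}+1/\ell\le\arctan d^*+1/\ell,$$

so $\liminf\omega^k(1/2)\le d^*$. Theorem 3.1 gives the reverse inequalities and shows that neither test succeeds wrongly. □

The indices must depend on the problem. Let $(i_k,j_k)$ be any preassigned pairs with $\min\{i_k,j_k\}\to\infty$, and put $w_k:=i_k^{1/4}$. For each integer $\ell\ge1$, only finitely many $k$ have $w_k<\ell$. Choose $\alpha_\ell>0$ such that $\alpha_\ell\ell^2\le2^{-\ell}$, and such that $\alpha_\ell\ell^2\le2^{-\ell}/j_k$ for these $k$. Take $X=R$, $K=R_+$, $c=0$, and

$$a(u):=-\sum_{\ell\ge1}\alpha_\ell\max\{\ell-u,0\}^2.$$

This problem is infeasible. However, $|a(w_k)|\le1/j_k$, so

$$0\le\Phi_{i_kj_k}\le\frac1{2\sqrt{i_k}}+\frac1{2j_k}\to0.$$

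Since $\omega^k(\lambda)=2\lambda\Phi_{i_kj_k}$ here, the primal test fails on this accurate sequence.

## 4. Applications.

We now work out the results for three classes of problems.

### 4.1. Convex polynomial optimization.

Let $X=R^n$ and $K=R^m_+$, and let $c$ and the functions $-a_i$ be convex polynomials. For this class, every accurate sequence determines the status, except that only one infeasibility may be revealed when both problems are infeasible.

We use the theorem of Belousov and Klatte [4]: a convex polynomial that is bounded below on a nonempty set defined by finitely many convex polynomial inequalities attains its infimum on that set.

**COROLLARY 4.1.** *Consider any accurate sequence for a convex polynomial problem.*

(i) *If (2.1) or (2.2) is feasible, then $\omega^k(\lambda)\to p^*\in[-\infty,+\infty]$ for every $\lambda\in(0,1)$.*

(ii) *If $p^*$ is finite, then $c(u^k)\to p^*$ and $\liminf a_i(u^k)\ge0$ for every $i$.*

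(iii) *If (2.1) is infeasible, then $\kappa^k/\tau^k\to\infty$, so at least one test succeeds.*

*Proof.* We first recall why there is no duality gap in case (i). Suppose a finite system $f_i(u)\le0$ of convex polynomial inequalities is infeasible. By [4], the minimum of $t$ subject to $f_i(u)\le t$ and $t\ge0$ is attained, and hence it is positive. The system is therefore strongly infeasible.

Suppose (2.1) is infeasible. Then there is $\bar y\ge0$ with $\pi_P(\bar y)>0$. If $v$ is dual feasible, then $q(v+t\bar y)\ge q(v)+t\pi_P(\bar y)$ for $t\ge0$, so $d^*=p^*=+\infty$.

Suppose instead that (2.1) is feasible, and let $t<p^*$ be real. The system $c(u)\le t$, $a(u)\ge0$ is strongly infeasible. Thus there is $(y_0,y)\ge0$ with

$$\inf_u\{y_0(c(u)-t)-y^Ta(u)\}>0.$$

Evaluation at a feasible point gives $y_0>0$, so $q(y/y_0)\ge t$. Hence $d^*=p^*$, which is also true if $p^*=-\infty$. Theorem 3.1 now proves (i).

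If $p^*$ is finite, applying (i) with two values of $\lambda$ gives $\kappa^k/\tau^k\to0$. Hence $c(u^k)\to p^*$ and $r^k/\tau^k\to0$. Since $a(u^k)\ge r_p^k/\tau^k$, this proves (ii).

For (iii), take $\bar y$ as above. Then $\bar y^Tr_p^k\le-\tau^k\pi_P(\bar y)$, so $\tau^k=O(\|r^k\|)$. By (3.1), $\tau^k/(\tau^k+\kappa^k)\to0$. □

### 4.2. Quadratically constrained optimization.

Now let

$$c(u)=\tfrac12u^TQ_0u+f^Tu,\qquad a_i(u)=-\tfrac12u^TQ_iu+(Au-b)_i,$$

where $Q_0,\ldots,Q_m$ are symmetric positive semidefinite. Put $Q(y):=\sum_{i=1}^my_iQ_i$, and let $Q(y)^\dagger$ be its pseudoinverse. Direct calculation gives

$$\pi_P(y)=\begin{cases}b^Ty-\frac12y^TAQ(y)^\dagger A^Ty&\text{if }A^Ty\in\operatorname{range}Q(y),\\-\infty&\text{otherwise,}\end{cases}$$

$$\pi_D(x)=\begin{cases}-f^Tx&\text{if }Ax\ge0\text{ and }Q_ix=0\text{ for }i=0,\ldots,m,\\-\infty&\text{otherwise.}\end{cases}$$

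The primal test of [1, Lemma 3.1] involves an upper limit along the sequence. By (2.9), it can be replaced by the condition $\pi_P(y^*)>0$, which involves only $y^*$.

Section 3 adds information even in this class. The problem

$$\text{minimize }-u_1\quad\text{subject to}\quad u_2-u_1^2\ge0$$

is feasible and unbounded, and neither margin is ever positive. Every limit triple has $\kappa^*=0$, so the lemmas of [1] do not apply. Nevertheless, Corollary 4.1 shows that the dual test succeeds on every accurate sequence.

### 4.3. Entropy optimization.

Finally, let $X=R^n_+$, $c(u)=\sum_ju_j\log u_j$, $a(u)=Au-b$, and $K=\{0\}$. Then $\pi_D(x)=-\infty$ for $x\ne0$. Also, $\pi_P(y)=b^Ty$ if $A^Ty\le0$, and $\pi_P(y)=-\infty$ otherwise. By Theorem 2.3, every limit triple satisfies

$$x^*=0,\qquad A^Ty^*\le0,\qquad b^Ty^*\ge\kappa^*.$$

Thus $y^*$ is a Farkas certificate when $\kappa^*>0$. Here $\tau^k\nabla c(u^k)\to A^Ty^*$, so the gradient condition in (1.1) fails whenever $A^Ty^*\ne0$. The tests of [1] remain valid by Theorem 2.4, because $X$ is a cone.
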